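# How well local algorithms partition random regular graphs near full magnetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of cutting $\rho N$ vertices out of a random $d$-regular graph, where $d\ge3$ is fixed, $N\to\infty$, and $\rho$ is a small constant. Write the number of cut edges as $\rho N(d-2-2/\ell)$. We prove that, as $\rho\to0$, the best value reached by local algorithms is
$$\ell=\log_{d-1}\frac{Cd}{(d-2)^2\rho}-2\log_{d-1}\log_{d-1}\frac1\rho+o(1),\qquad C=\mathrm e\,\xi\,\mathcal J_1(\xi)=3.39\ldots,$$
where $\xi$ is the first positive zero of the Bessel function $\mathcal J_0$. The lower bound applies to belief propagation with a self-adjusting field and decimation in batches, provided the number of parallel sweeps is at most a small multiple of $\log N$. The optimal $\ell$ differs from this value by a bounded amount, and is smaller by at least a positive constant. Hence, for small $\rho$, local algorithms miss the ground state by an extensive number of edges in every degree, including three.

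## 1. Introduction

Šulc and Zdeborová [1] showed how to run belief propagation (BP) on the ferromagnetic Ising model at any prescribed magnetization, by retuning the external field after each sweep. With decimation this gives a solver for partitions into groups of unequal size. On random cubic graphs, they found its cost to be close to the predicted optimum over the range of magnetizations they tested.

One may ask whether a better local update rule or decimation schedule could remove the remaining difference. We answer this question near full magnetization. There we find the best performance of local algorithms, to a precision that is enough to separate it from the optimum.

### 1.1. Unbalanced partitions and local algorithms: Setting

Let $G$ be a uniformly random $d$-regular graph on $N$ vertices. At magnetization $m$, the smaller group has density $\rho=(1-|m|)/2$. The cost of a vertex set is the number of edges leaving it, divided by $N$. Let $b_N(\rho)$ be the least cost of a set of $\lfloor\rho N\rfloor$ vertices.

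A *local algorithm* of radius $R$ gives the vertices independent uniform labels. It decides whether to select a vertex by a measurable, isomorphism-invariant function of the labelled ball of radius $R$. On the infinite $d$-regular tree, its *density* is the probability that a vertex is selected, and its *cost* is $d/2$ times the probability that an edge is cut. The density and cost of its output on $G$ converge in probability to these numbers. Let $b_{\rm loc}(\rho)$ be the infimum of the cost over local algorithms of density $\rho$ and any finite radius.

Put $q=d-1$ and $\kappa=(d-2)^2/d$. We measure costs on the scale
$$B(\rho,C)=\rho\Big(d-2-\frac2{\Lambda(\rho,C)}\Big),\qquad \Lambda(\rho,C)=\log_q\frac C{\kappa\rho}-2\log_q\log_q\frac1\rho. \tag{1}$$
A smaller $C$ means a better partition. Asymptotic notation refers to $N\to\infty$ followed by $\rho\to0$. "With high probability" refers to $N\to\infty$ at fixed $\rho$.

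### 1.2. Earlier results on partitioning random regular graphs

First moment lower bounds on edge expansion go back to Bollobás [2]. They were extended to small sets in [3] and improved for particular degrees in [4, 5]. It is classical that $b_N(\rho)/\rho$ approaches $d-2$ for small $\rho$. The corresponding fact for local algorithms, that sparse outputs have average degree at most about two, is studied in [6, 7]. We know of no earlier determination of $\ell$ up to a bounded error, either for the optimum or for local algorithms.

For large $d$, the optimum is described by a mean field spin glass [8, 9]. In that limit local algorithms are nearly optimal for bisection, assuming the Sherrington–Kirkpatrick model has no overlap gap [10].

Hatami, Lovász and Szegedy [11] asked whether local algorithms are always asymptotically optimal on random regular graphs. Gamarnik and Sudan [12] showed that they are not, using independent sets in large degree; see also [13, 14]. The recent work [15] on independent sets concerns $d\ge20$. Our lower bound borrows the partial resampling of labels from [12, 13], but its small parameter is $\rho$ rather than $1/d$.

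### 1.3. What is proved in this article

Let $\xi=2.4048\ldots$ be the first positive zero of $\mathcal J_0$, and set
$$z_c=\xi\,\mathcal J_1(\xi)=1.248\ldots,\qquad \mathrm ez_c=3.393\ldots$$

**Theorem 1.** Fix $d\ge3$ and $0<\varepsilon<1$. For all sufficiently small $\rho$,
$$B(\rho,\mathrm ez_c-\varepsilon)\le b_{\rm loc}(\rho)\le B(\rho,\mathrm ez_c+\varepsilon).$$

**Theorem 2.** There is an absolute constant $C_*<\mathrm ez_c$ with the following property. Fix $d\ge3$ and $0<\varepsilon<1$. For all sufficiently small $\rho$, with high probability,
$$B(\rho,z_c-\varepsilon)\le b_N(\rho)\le B(\rho,C_*).$$

For small $\rho$, the difference $b_{\rm loc}(\rho)-b_N(\rho)$ is therefore positive and of exact order $\rho/\ln^2(1/\rho)$. The lower bound on algorithms tolerates some global information.

**Corollary 3.** Let $d,\varepsilon,\rho$ be as in Theorem 1. For each $N$, fix a list of at most $\exp(N^{1/4})$ local algorithms of radius at most $\frac18\log_qN$. With high probability, every algorithm on the list that selects $\rho N+o(N)$ vertices has cost at least $B(\rho,\mathrm ez_c-\varepsilon)-o_N(1)$.

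This covers BP with random initial messages, damping and decimation in batches, run for at most $\frac19\log_qN$ parallel sweeps in total. After each sweep, the field and the decimation thresholds may be chosen by looking at the whole graph, as long as they are stored with polylogarithmically many bits. Each possible sequence of choices is one entry of the list. Decimation of one spin at a time is not covered.

Section 2 counts the trees from which good groups are made. Section 3 gives the algorithm, Section 4 proves all the lower bounds, and Section 5 constructs the better partitions.

## 2. Zero temperature messages near full magnetization

### 2.1. Messages as allocations

For a graph $J$ with $|J|$ vertices and $e(J)$ edges, and a large parameter $L$, define
$$x(J)=e(J)-|J|,\qquad f(J)=Lx(J)-|J|.$$
We identify vertex sets with induced subgraphs. A set $S$ is left by $(d-2)|S|-2x(S)$ edges, so $\ell=|S|/x(S)$. The function $f$ is supermodular: $f(S\cap S')+f(S\cup S')\ge f(S)+f(S')$.

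We write
$$z=\kappa\rho L^2q^L,\qquad k=\rho N/L,$$
and always choose $L$ so that $z$ stays between positive constants. Then
$$\Lambda(\rho,C)=L-\log_q(z/C)+o(1). \tag{2}$$
Thus a set of size $\rho N$ and cost $B(\rho,C)$ has $f=k\log_q(z/C)+o(k)$.

Consider the zero temperature BP equations of [1] with external field $d-2-2/L$. Truncate each cavity field to $[-1,1]$ and map this interval affinely onto $[0,L]$. Apart from truncation, the equations become
$$t_{\rm out}=\sum t_{\rm in}-1. \tag{3}$$
This is the recursion of Derrida and Retaux [16].

We read (3) as a load allocation in the sense of Hajek [17]; see also [18]. An edge with message $t$ gives $t$ units to its head and $L-t$ to its tail. Equation (3) then says that the vertex receives $L+1$ units. If every vertex of a graph receives exactly $L+1$, each subgraph $J$ satisfies
$$-f(J)=\operatorname{leak}(J):=\text{the amount that vertices of $J$ receive from edges outside $J$}. \tag{4}$$
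An edge that gives everything to one end is an *anchor*, and its other end is its *foot*. In the trees below, feet are not counted as vertices.

### 2.2. Counting trees

We need one count for the lower bounds and another for the constructions.

For integer $L$, consider finite subtrees of the $q$-ary tree hanging from a root edge. Their extreme edges are anchors with message $L$. The other messages are computed towards the root by (3), and are required to lie in $\{1,\dots,L-1\}$. Give each anchor weight $u$, and let $\Phi(t)$ be the total weight of the trees with root message $t$. Then
$$\Phi(L)=u,\qquad \Phi(t)=\sum_{n=1}^q\binom qn\Phi^{*n}(t+1)\quad(1\le t<L). \tag{5}$$

For real $L$ and small $\gamma>0$, a *block* is a subdivided plane binary tree hanging from a root edge, with $j$ anchors as its extreme edges and messages given by (3). Its $2j-1$ maximal unbranched paths are its *strands*. We require the following:

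- Every strand has at least $\gamma L$ edges, and every message is at least $\gamma L$.
- On strands without an anchor, all messages are at most $(1-\gamma)L$.
- The root message $s$ lies in $[L/4,L/2]$.

A block has $Lj-s$ vertices. Let $\beta_j$ be the number of blocks with $j$ anchors, divided by $2^{j-1}$. A block with one anchor is a *rib*, and $\beta_1\ge L/5$.

**Lemma 4.** (a) If $(d-2)L^2q^Lu$ equals a constant $z_*<z_c$, then $q^t\Phi(t)=O(L^{-2})$ uniformly in $t$.

(b) For every $\varepsilon>0$ there are arbitrarily large $j$ such that, for all small $\gamma$ and then all large $L$,
$$\beta_j\ge L^{2j-1}(z_c\mathrm e^\varepsilon)^{-j}.$$

*Proof.* Both parts reduce to the equation
$$F(t)=\zeta+\frac12\int_t^1(F*F)(s)\,ds,\qquad0\le t\le1. \tag{6}$$
Its Bessel solutions appear in [16]. A nonnegative integrable solution is continuously differentiable and satisfies $F'=-\frac12F*F$. This Volterra equation determines $F$ from $F(0)=a^2/2$.

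The function $a\mathcal J_1(at)/t$ has Laplace transform $\hat F(p)=\sqrt{p^2+a^2}-p$, which satisfies $p\hat F-a^2/2=-\hat F^2/2$. Hence $F(t)=a\mathcal J_1(at)/t$ and $\zeta=a\mathcal J_1(a)$. Positivity on $[0,1]$ means that $a$ is below the first positive zero of $\mathcal J_1$. Since $(a\mathcal J_1(a))'=a\mathcal J_0(a)$, there is a positive solution $\bar F$ for $\zeta=z_c$, and none for $\zeta>z_c$.

(a) By (5), $g(t)=q^t\Phi(t)$ is the least nonnegative solution of
$$g(t)=\frac{z_*}{(d-2)L^2}+\sum_{s=t+1}^L\sum_{n=2}^q\frac1q\binom qng^{*n}(s).$$
Substitute $\bar g(t)=\bar F(t/L)/((d-2)L^2)$ on the right. The term $n=2$ is a Riemann sum, and the terms $n\ge3$ total $O(L^{-3})$. The result is
$$\frac{\bar F(t/L)-z_c+z_*+o(1)}{(d-2)L^2}\le\bar g(t).$$
Monotone iteration from zero gives $g\le\bar g$.

(b) Let $\sum_jF_j\zeta^j$ be the power series solution of (6). Use as coordinates of a block the messages at the root ends of its strands. For each plane shape, these run over the points of a shifted integer lattice in a polytope. The polytope volumes obey the recursion that defines $F_j$. Thus $\beta_j/L^{2j-1}$ tends to $\int_{1/4}^{1/2}F_j$ as $L\to\infty$ and then $\gamma\to0$.

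For $\zeta>z_c$, the sum $F=\sum_jF_j\zeta^j$ is not integrable. It is nonincreasing, so $\int_0^{1/2}F=\infty$. Using $F\ge\zeta$ in (6) gives $F(t)\ge\frac\zeta4\int_0^{1/2}F=\infty$ for $t\le1/2$. Therefore $\limsup_j(\int_{1/4}^{1/2}F_j)^{1/j}\ge1/z_c$. ∎

### 2.3. Joining blocks

A *backbone* is an oriented path or cycle to which blocks are attached by their root edges, at vertices called *joints*. Messages travel forward along it according to (3). We require the message entering each joint to lie in $(L/8,L/4]$.

Given this message and the block at the joint, there are at least $L/9$ choices for the length of the segment to the next joint, all of them at least $L/8$. Backbone segments also count as strands. All strands have at most $L$ edges, and the definitions give the following property.

**(P)** Each edge gives at least $\gamma L$ to each of its ends, with one exception. On an anchor strand, the vertex at distance $i<\gamma L$ from the foot receives only $i$ from the edge leading away from the foot.

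## 3. A local solver that reaches the threshold

We now prove the upper bound in Theorem 1. The solver starts from a few seeds and repeatedly adds large trees whose feet have already been selected.

### 3.1. The algorithm

Fix a small $\varepsilon$. Take $j$ and $\gamma\le\varepsilon$ from Lemma 4(b), with $9^{1/j}\le\mathrm e^\varepsilon$. Define the real number $L$ by $z=z_c\mathrm e^{3\varepsilon}$. Put $n=\lceil\ln^2L\rceil$, $p=nj+2$, and
$$y_0=\rho/L^3,\qquad y_i=(1+\varepsilon)^{i-1}\rho/\ln^2L\quad(1\le i\le M),$$
where $M=O(\ln\ln L)$ is the first index with $y_M\ge2\rho$. Let $L_i$ be the least multiple of $1/(p-1)$ that is at least $L+\log_q(\rho/y_{i-1})$. The $L_i$ are distinct and lie between $L-1$ and $L+O(\ln L)$.

An *ear of stage $i$* is a backbone path carrying $n$ blocks with $j$ anchors each, built with $L_i$ in place of $L$. Its first edge has message $L_i$ and its last edge has message $0$, so both are anchors. The final message can be made exactly $0$ because $L_i(p-1)$ is an integer. The ear has $p$ anchors and $L_i(p-1)$ vertices, and it satisfies (P).

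A vertex of the ear is *eligible* if it has degree two and is at distance at least $\gamma L_i$ from the feet. All but a fraction $O(\gamma)$ of the vertices are eligible.

Work on the infinite tree. Independently, make each vertex a *seed* with probability $y_0$, and *mark* each copy of an ear of stage $i$ with a probability $\theta_i$ chosen below.

A *witness of stage 0 at $v$* is the vertex $v$, if it is a seed. A *witness of stage $i$ at $v$* consists of a marked ear of stage $i$ in which $v$ is eligible, together with a witness of an earlier stage at each foot, not using that foot's anchor. A marked ear is *active* if it has such witnesses at all its feet.

> **Algorithm.** Select the seeds. Give each active ear of stage $i$ an independent uniform time in $(i-1,i)$, and select its vertices at that time. Stop at the deterministic time when the density equals $\rho$.

All this randomness can be generated from vertex labels, and the radius is finite.

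We choose the $\theta_i$ inductively so that the expected number of witnesses at $v$ of stages at most $i$ is $y_i$. To see that this is possible, first take $\theta_i=1$. A plane ear has $d\,q^{L_i(p-1)}(d-2)^{p-2}$ embeddings that send a specified eligible vertex to $v$. Each copy of an ear arises from at most $p^22^{(j-1)n}$ plane descriptions.

The witnesses at different feet lie in disjoint half-trees, so their numbers are independent. Each has mean at least $(1-2/d)y_{i-1}$. The expected number of stage $i$ witnesses is therefore at least
$$\frac{(\beta_jL_i/9)^n}{p^2}\,y_{i-1}\big(\kappa y_{i-1}q^{L_i}\big)^{p-1}\ \ge\ y_{i-1}\frac{\mathrm e^{\varepsilon(p-2)}}{2p^2L^2}\ \ge\ y_i .$$
Here $\beta_j$ is evaluated at $L_i$, and we used $\kappa y_{i-1}q^{L_i}\ge z/L^2$. A suitable $\theta_i\le1$ thus exists.

### 3.2. Performance of the algorithm

**Lemma 5.** Let $X$ be the number of witnesses of positive stage at $v$. Then $\mathbb EX(X-1)\le q^{-L-\gamma L/3}$.

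*Proof.* A witness $W$ is a tree with $O(p^M)=L^{o(1)}$ anchors, and its leaves are its seeds. For a subtree $Y$ containing $\nu(Y)$ of these seeds, put $\varphi(Y)=L(\nu(Y)-1)-|Y|$. Adding up the amounts received by the vertices of $Y$ gives
$$\varphi(Y)=-\operatorname{leak}(Y)+O(\sqrt L). \tag{7}$$
Indeed, the numbers of edges and vertices of any one ear that lie in $Y$ differ by at most $p$. Replacing each $L_i$ by $L$ therefore costs $O(p\ln L)$ per ear. In particular $\varphi(W)=O(\sqrt L)$.

Consider two potential witnesses $W,W'$ at $v$, with intersection $Y$ and with $\nu_0$ common seeds. There are $\exp(L^{o(1)})$ abstract shapes of such pairs, and each has at most $q^{|W\cup W'|}$ embeddings. Both witnesses are present with probability at most $y_0^{\nu(W)+\nu(W')-\nu_0}$, where $y_0=q^{-L+O(\ln L)}$. By (7), a shape contributes at most
$$q^{-L-\operatorname{leak}(Y)-L(\nu(Y)-\nu_0)+O(\sqrt L)},$$
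where $\operatorname{leak}$ and $\nu$ may be computed in either witness. It remains to show that the witnesses coincide if $Y$ has leak below $\gamma L/2$ in both.

Suppose a subtree with such a small leak contains a vertex of an ear at distance at least $\gamma L_i$ from its feet. By (P), it contains the whole ear and its feet. Inductively, it contains the witnesses at those feet. Since $v\in Y$, we get $W=Y=W'$ as trees.

Next let $Y'$ be a sub-witness of $W$ of positive stage. Since $\varphi(Y')=O(\sqrt L)$, it also has small leak in $W'$. All its leaves are seeds, so it cannot end partway along an anchor strand of $W'$. It therefore contains every ear of $W'$ that it meets.

Taking differences of sub-witnesses shows that each ear of $W$ is a union of ears of $W'$. By symmetry the ears are the same. Their sizes determine their stages. ∎

By Lemma 5, the density after stage $i$ is at least $(1-o(1))y_i$, so the stopping time exists. By the union bound, that density is at most $(1+O(\gamma))y_i$.

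When an ear of stage $i$ is added, its feet are already selected. Each new vertex receives $L_i+1$ units from edges of the ear that were not previously inside the selected set. So there are at least $1+1/L_i$ new edges per new vertex.

Let $L(y)$ be the value of $L_i$ in use when the density is $y$. By mass transport, the final value of $x$ per vertex of the tree is at least
$$-y_0+\int_{y_0}^\rho\frac{dy}{L(y)}.$$
After the first stage, $L(y)\le L+\log_q(\rho/y)+O(\varepsilon)$. The first stage occupies an interval of length $O(\rho/\ln^2L)$, on which $L(y)=L+O(\ln L)$. Jensen's inequality and (2) now give
$$\ell\le L+\frac1{\ln q}+O(\varepsilon)=\Lambda(\rho,\mathrm ez_c)+O(\varepsilon).$$
Since $\varepsilon$ is arbitrary, the upper bound in Theorem 1 follows.

## 4. Lower bounds on the partition cost

From now on we use the configuration model, a uniform pairing of $dN$ half-edges. It is simple with probability bounded away from zero, and is then distributed as $G$. A given set of $n=O(\rho N)$ disjoint pairs occurs with probability
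$$(dN)^{-n}\exp(O(\rho^2N)). \tag{8}$$
Note that $\rho^2N/k=\rho L$ is exponentially small in $L$.

In this section $L$ is an integer and $1<z_*<z_c$.

### 4.1. Chains of stable sets

Call $S$ *stable* if $f(S)\ge f(S')$ for all $S'\subseteq S$. Write $\sigma(S)=|S|/(\rho N)$.

**Proposition 6.** Fix $M$. With high probability, every chain $\emptyset=S_0\subseteq\dots\subseteq S_M$ of stable sets with $\sigma(S_M)\le3$ satisfies
$$(\ln q-L^{-1/2})f(S_M)\le\sum_{i=1}^Mx_i\ln\frac{\sigma_iz}{z_*}+o(k),$$
where $\sigma_i=\sigma(S_i)$ and $x_i=x(S_i)-x(S_{i-1})$. Terms with $S_i=\emptyset$ are zero.

*Proof.* We first represent each increment $I=S_i\setminus S_{i-1}$ by a forest. By stability, every $X\subseteq I$ touches at least $(L+1)|X|/L$ edges of $S_i$. By the max-flow min-cut theorem, the edges of $S_i$ touching $I$ can each divide $L$ units, in integers, among their ends in $I$, so that every vertex of $I$ gets at least $L+1$. The total surplus is $f_i=f(S_i)-f(S_{i-1})$.

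Call an edge *split* if both its ends receive something, and choose an allocation with the fewest split edges. These form a forest, since otherwise we could push units around a cycle until an edge became unsplit.

Root each tree at a vertex incident to at most one split edge. Move the surplus of the tree to its root, one unit at a time. By minimality, all its edges stay split. Now the root receives $L+1+s$ for some $s\ge0$, so it is supplied by an anchor and by at least one other edge. The branches at the root are trees of the kind counted by $\Phi$.

Every vertex receives units through at least two half-edges at the stage when it is added. The foot of a stage $i$ anchor therefore uses one of at most $(d-2)|S_i|$ half-edges, determined by the forests up to stage $i$.

We now bound the expected number of such representations with given $x_i$ and $f_i$. Each root has $N$ possible positions. For each other vertex, the choice of the half-edge leading to its parent cancels one factor $(dN)^{-1}$ in (8). Each anchor contributes at most $u_i=(d-2)\sigma_i\rho/d$. With $u$ as in Lemma 4(a), we have $u_i/u=\sigma_iz/z_*$.

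Put $\eta=L^{-1/2}$, and weight a rooted tree by $u^{\#\text{anchors}}(q\mathrm e^{-\eta})^s$. Singling out an anchor at the root, Lemma 4(a) bounds the total weight by
$$\mathcal R=du\sum_{n=1}^q\binom qn\sum_{s\ge0}\Phi^{*n}(s+1)\,q^s\mathrm e^{-\eta s}=O\Big(\frac u{\eta L^2}\Big).$$
A forest with $c$ trees has $x_i+c$ anchors. So stage $i$ contributes a factor at most
$$\Big(\frac{u_i}u\Big)^{x_i}(q\mathrm e^{-\eta})^{-f_i}\sum_{c\ge0}\frac{(N\mathcal Ru_i/u)^c}{c!}
=\Big(\frac{\sigma_iz}{z_*}\Big)^{x_i}(q\mathrm e^{-\eta})^{-f_i}\,\mathrm e^{O(k/\sqrt L)}.$$
Multiply over $i$. There are only polynomially many sequences $(x_i,f_i)$, so Markov's inequality completes the proof. ∎

Apply the case $M=1$ to a subset of $S$ that maximizes $f$. Since $x=k\sigma+f/L$, with high probability
$$f(S)\le k\big[\sigma(S)\log_q(\sigma(S)z/z_*)\big]_++o(k)\qquad\text{whenever }\sigma(S)\le3. \tag{9}$$
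Take $z\in[z_c,qz_c)$, $|S|=\lfloor\rho N\rfloor$, and $z_*$ close to $z_c$. By (2), this gives the lower bound in Theorem 2.

### 4.2. Local algorithms produce chains

Given $\varepsilon$, we fix a large $M$ and then a much larger $\lambda_0$. Choose the integer $L$ so that $\lambda=\log_qz$ lies in $[\lambda_0,\lambda_0+1)$. The function
$$\Delta(S)=f(S)/k-\lambda\sigma(S)$$
is supermodular. By (9), it is at most $5$ whenever $\sigma(S)\le3$.

Consider a local algorithm of density $\rho$. We may assume its cost is at most $B(\rho,\mathrm ez_c)$. Its output $A$ then satisfies $\Delta(A)\ge-2$ with high probability.

Resample each label independently with probability $\theta$, and run the algorithm again on the same graph. The new output $A^\theta$ has the same law as $A$. Put $A_M=A$, and define $A_{i-1}=A_i\cap A^{\theta_i}$ for $i=M,\dots,2$, using fresh randomness each time.

The density of this intersection is continuous in $\theta_i$. It equals the density of $A_i$ at $\theta_i=0$, and is at most $\rho^2$ at $\theta_i=1$. For $\rho<1/M$, we can therefore give each $A_i$ density $i\rho/M$. Supermodularity yields $\Delta(A_{i-1})\ge\Delta(A_i)-7$, so $\Delta(A_i)\ge-7M$ for all $i$.

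Let $S_i$ be an inclusion-minimal maximizer of $f$ among subsets of $A_i$. These sets are stable. They are also nested: $f(S_i\cup S_{i+1})\le f(S_{i+1})$ implies $f(S_i\cap S_{i+1})\ge f(S_i)$, and minimality applies. Moreover,
$$\lambda\sigma_i+5\ge f(S_i)/k\ge f(A_i)/k\ge\lambda i/M-7M-o(1).$$
Hence $i/M-13M/\lambda\le\sigma_i\le i/M+o(1)$. Since $\int_0^1\ln\sigma\,d\sigma=-1$, our choice of $M$ and $\lambda_0$ ensures
$$\sum_i(\sigma_i-\sigma_{i-1})\ln\sigma_i\le-1+\varepsilon.$$
Finally, $x_i/k=\sigma_i-\sigma_{i-1}+o(1)$. Proposition 6 gives
$$f(A)\le f(S_M)\le k\log_q\frac z{\mathrm e^{1-\varepsilon}z_*}+o(k).$$
After $N\to\infty$, the error does not depend on the algorithm or its radius. Taking $\varepsilon$ small and $z_*$ close to $z_c$ completes the proof of Theorem 1.

### 4.3. Algorithms with a self-adjusting field

In Corollary 3, changing one label changes the size and the cut of the output by $O(N^{1/8})$. By the bounded differences inequality, a deviation of $N^{0.9}$ has probability at most $\exp(-\Omega(N^{0.55}))$. This survives a union bound over the list.

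With high probability, all but $o(N)$ balls of radius $\frac18\log_qN+1$ are trees. So all algorithms on the list simultaneously have density and cost within $o_N(1)$ of their values on the infinite tree. Theorem 1 and the continuity of $B$ in $\rho$ prove the corollary.

## 5. Partitions beyond the local threshold

Section 4 shows that a good local solution can be assembled in small steps, each of which pays for its own vertices with extra edges. Early steps have few places for their feet, which is the origin of the factor $\mathrm e$.

We improve on this by starting with a long cycle, and paying for it only at the end with ribs. A cycle of relative size about $\delta$ costs entropy of order $\delta k$. The extra places it offers to early feet gain entropy of order $\delta\ln(1/\delta)k$.

### 5.1. The construction

We choose the constants in this order: small $\delta$, small $\varepsilon$, large $j$ from Lemma 4(b), and small $\gamma$. Put $r=\lceil\delta j\rceil$. Below, $K$ and $c$ denote positive constants that may depend on these and on $d$, but not on $\rho$ or $N$.

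Let $V=\lfloor\rho N\rfloor$. For an integer $U$, set $k=(j+r)U$, $L=V/k$ and $E=V+k$. We choose $U$ so that $z$ converges, as $N\to\infty$, to a constant in $(1,\mathrm ez_c)$ specified in Section 5.2.

The *skeleton* is a cyclic backbone divided into $U$ consecutive *units*. A unit has $r+1$ joints and the segments following them. Its first joint carries a *large block* with $j$ anchors, and the others carry ribs. All blocks are chosen uniformly and independently.

Set the message entering the first joint to $L/4$, and choose the segment lengths uniformly in turn. The last length is determined by closing the cycle. It is an integer because the root messages sum to $Lk$ minus an integer.

A skeleton vertex is *free* if, along its strand, it is at distance at least $\gamma L$ from both ends and from all feet placed so far. Place the feet one at a time, as follows.

1. Choose a uniform cyclic permutation $\pi$ of the units. Put the foot of the first rib of unit $a$ at a uniform free vertex on the first segment of unit $\pi(a)$. There are at least $L/10$ choices.
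2. For $a=1,\dots,U$, put each foot of large block $a$ at a free vertex of the backbone or of an earlier large block. Choose it with weight $1/4$ on the backbone and weight $1$ elsewhere. The total weight is at least $(1-\varepsilon)L\,(rU/32+(a-1)j)$.
3. Put each remaining rib foot at a uniform free vertex of a large block. There are at least $LjU/2$ choices.

These bounds hold because each strand and each foot excludes only $O(\gamma L)$ vertices.

Call the result a *plan*. Every vertex receives exactly $L+1$ and $x=k$, so the plan has $V$ vertices and $E$ edges. It is a connected subdivision of a cubic multigraph on $2k$ vertices. Its maximal unbranched paths have lengths between $\gamma L$ and $L$.

Embed the plan uniformly at random in the $N$ vertices and their half-edges. Let $\mu$ be the law of the resulting set $H$ of $E$ pairs.

### 5.2. Entropy of the construction

The next lemma limits the number of plans that give the same graph. It was suggested by the dissection of root polytopes by Jaeger trees [19].

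**Lemma 7.** The graph $H$, the oriented backbone, its first joint and its set of joints determine all blocks, apart from their plane orders.

*Proof.* A rib carries no feet, so it is the maximal unbranched path leaving its joint.

Suppose two plans agree on the large blocks before the $a$th. Let $Y$ be the union of those blocks and the backbone. Let $T,T'$ be the two $a$th large blocks, with root messages $s,s'$. They have the same root edge.

Evaluate the edges of $T'$ in the allocation of the first plan. The root edge gives $s$ to the joint. An anchor of $T'$ joins $Y$ to its complement and is not a root edge, so it gives nothing to $Y$. Therefore
$$s'=Le(T')-(L+1)|T'|=s-(\text{amount that vertices of $T'$ receive from other edges}).$$
Thus $s'\le s$. By symmetry $s'=s$, and the subtracted amount is zero.

Every vertex of $T$ receives a positive amount from each incident edge of $T$. Starting from the root edge, we conclude that $T\subseteq T'$. By symmetry $T=T'$. ∎

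If step 2 puts $n_0$ feet on the backbone, the probability of the plan is at most $4^{-n_0}L/(2^{(j-1)U}D)$, where
$$D=(U-1)!\Big[\beta_j\Big(\frac L5\Big)^r\Big(\frac L9\Big)^{r+1}\frac L{10}\Big(\frac{LjU}2\Big)^{r-1}\Big]^U\prod_{a=1}^U\Big[(1-\varepsilon)L\Big(\frac{rU}{32}+(a-1)j\Big)\Big]^j.$$
The backbone then passes through $n=(r+2)U+n_0$ vertices of degree three. In a given $H$, there are at most $6k\,2^n$ such rooted oriented cycles, and at most $2^n$ choices of joints on each. Every plan has $N(N-1)\cdots(N-V+1)\,(dq)^V(d-2)^{2k}$ embeddings. Summing over $n\le2k$ and using Lemma 7,
$$\mu(H)(dN)^E\le\mathrm e^{o(k)}\,4^{(r+2)U}D^{-1}(\kappa q^L/N)^{-k}.$$

Stirling's formula and Lemma 4(b) give, for large $j$,
$$\ln\frac D{4^{(r+2)U}}\ge k\ln(L^3k)+jU\Big[-\ln z_c+\int_0^1\ln\Big(\frac\delta{32}+y\Big)dy-C_0\delta-4\varepsilon\Big],$$
where $C_0$ is an absolute constant. The integral is at least $-1+\frac\delta{32}\ln\frac{32}\delta$. Fix $\delta$ so small that
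$$\Gamma:=\frac\delta{32}\ln\frac{32}\delta-C_0\delta\in(0,1).$$
Take $\varepsilon=\Gamma/16$, and let $z$ tend to $z_c\mathrm e^{1-\Gamma/2}$. Since $\kappa q^LL^3k/N=z+o(1)$, $z>1$ and $jU\ge k/2$, every $H$ satisfies
$$\mu(H)(dN)^E\le\mathrm e^{-\Gamma k/9}. \tag{10}$$

### 5.3. Overlaps

The backbone order and $\pi$ define a 4-regular multigraph on the units. Friedman [20, Theorem 1.2] proved that the union of two independent uniform Hamilton cycles has second adjacency eigenvalue at most $2\sqrt3+o(1)<7/2$ with probability tending to one. In that case every set $\mathcal U$ of units has edge boundary
$$|\partial\mathcal U|\ge\frac{|\mathcal U|(U-|\mathcal U|)}{2U}. \tag{11}$$
Call a plan *good* if (11) holds, and fix $H$ arising from a good plan.

Below, $J\subseteq H$ has no isolated vertices. Put
$$\tau(J)=(\text{number of components of }J)+e(J)/L.$$
Vertices of degree three in a plan are at least $\gamma L$ apart. Hence any copy of $J$ in a plan contains at most $K\tau(J)$ of them. The number of leaves of $J$ and $|x(J)|$ are also at most $K\tau(J)$.

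Call $J$ *nearly complete* if $E-e(J)<E/\sqrt L$ and $-f(J)<E/\sqrt L$.

**Lemma 8.** If $J$ is not nearly complete, then $f(J)\le-c\sqrt L\,\tau(J)$.

*Proof.* Every component has $f\le0$ by (4). Tree components have $f\le-L$, and the other components have at least $\gamma L$ edges. So it suffices to prove $-f(J)\ge c\,e(J)/\sqrt L$. This is immediate if $-f(J)\ge E/\sqrt L$, so assume $E-e(J)\ge E/\sqrt L$.

Deleting a leaf raises $f$ by one, and deleting an isolated vertex also raises $f$. We may therefore replace $J$ by its 2-core.

A *break* is a pair consisting of a vertex $v$ of $J$ and an incident edge outside $J$ of which $v$ is not the foot. Such a vertex has degree three in $H$. If there are $n$ breaks, (P) and (4) give $-f(J)\ge\gamma Ln$.

Call a unit full, empty or partial according to whether all, none or some of its edges lie in $J$. Every partial unit contains a break, so there are at most $n$ partial units. A full unit next to an empty one on the backbone also gives a break. If unit $a$ is full, then $\pi(a)$ is not empty, since $J$ has minimum degree two.

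Let $\mathcal U$ be the set of full units. A permutation enters $\mathcal U$ as often as it leaves it, so these observations give $|\partial\mathcal U|\le5n$. Each unit has at most $KL$ edges, so $U-|\mathcal U|\ge cU/\sqrt L$. By (11), $n\ge c|\mathcal U|/\sqrt L$. Thus
$$e(J)\le KL(|\mathcal U|+n)\le KL^{3/2}n\le-K\sqrt L\,f(J).\qquad∎$$

**Lemma 9.** For every $J$,
$$\mu\{H':H'\supseteq J\}\,(dN)^{e(J)}\le\mathrm e^{O(\rho^2N)}L^{K\tau(J)}q^{f(J)}.$$

*Proof.* Write $\tau=\tau(J)$. We bound the expected number of injective homomorphisms from $J$ into a random plan, given its skeleton.

First specify the $n\le K\tau$ edges that are sent to anchors, and which ends are feet. The number of choices is at most
$$\sum_{n\le K\tau}\binom{2e(J)}n\le L^{K\tau}(1+1/L)^{2e(J)}\le L^{(K+1)\tau}.$$

What remains of $J$ must embed in the skeleton, whose only cycle is the backbone. So it has $n-x(J)$ components, or one more if it covers the backbone. Each component is placed by choosing the image of one vertex, and then making boundedly many choices there and at each branching met. This gives at most $K^\tau V^{n-x(J)}$ embeddings. The possible extra factor $V$ is absorbed in $K^\tau$, because covering the backbone forces $\tau\ge U/8$.

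Each embedding prescribes the feet of $n$ distinct anchors, an event of probability at most $(K/V)^n$. Indeed, prescribing $i$ values of $\pi$ has probability at most $(K/U)^i$. Given $\pi$, each foot in step 1 takes a given position with probability at most $10/L$. In steps 2 and 3, each conditional probability is at most $K/V$.

The expected number of homomorphisms is thus at most $L^{K\tau}V^{-x(J)}$. For each of them, the random embedding reproduces the vertices and half-edges of $J$ with probability at most $\mathrm e^{O(\rho^2N)}(dqN)^{-|J|}q^{\#\text{leaves}}$. The left side of the lemma is therefore at most
$$\mathrm e^{O(\rho^2N)}L^{K\tau}(dN/V)^{x(J)}q^{-|J|}.$$
Since $dN/V=\Theta(L^2q^L)$ and $|x(J)|\le K\tau$, the claim follows. ∎

**Lemma 10.** $\displaystyle\sum_{H'}\mu(H')(dN)^{e(H\cap H')}\le\exp(k/L^{10})$.

*Proof.* Split the sum according to $J=H\cap H'$.

Suppose first that $J$ is not nearly complete. By Lemmas 8 and 9, it contributes at most $\mathrm e^{O(\rho^2N)}w^{\tau(J)}$, where $w=L^Kq^{-c\sqrt L}$. At most $L^{K(1+n/L)}$ connected subgraphs of $H$ with $n$ edges contain a given vertex, as one sees by recording how far the subgraph extends along each unbranched path it enters. Factoring over components,
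$$\sum_Jw^{\tau(J)}\le\exp\Big(V\sum_{n\ge1}(L^Kw)^{1+n/L}\Big)\le\exp(k/L^{11}).$$

Now suppose $J$ is nearly complete. Put $v=V-|J|$ and $y=k-x(J)$. Then $E-e(J)=v+y$ and $f(J)=v-Ly\le0$, so $0\le y\le3k/\sqrt L$. If $y=0$ then $H'=H$, so assume $y\ge1$.

Suppose $H'\setminus J$ uses $n_1$ half-edges at vertices of $J$, and has $n_3$ new vertices of degree three. Counting degrees gives $n_1+n_3=2y$. It consists of $y+n_3\le3y$ paths, each of length at most $L$.

The same description applies to $H\setminus J$. Since $H$ is connected, $J$ is determined by the at most $2y$ half-edges where $H\setminus J$ meets it. There are thus at most $(\mathrm eE/y)^{2y}$ choices of $J$.

Given $J$, choose the $n_1$ half-edges, the $n_3$ branch vertices, the pairing of path ends, the lengths and the interior vertices. The sum of $(dN)^{-(v+y)}$ over these completions is at most
$$\frac{(dV)^{n_1}}{n_1!}\,\frac{(d^3N)^{n_3}}{n_3!}\,(6yL)^{y+n_3}(dqN)^{v-n_3}(dN)^{-v-y}
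\le(KL^3)^yq^v\rho^y\Big(\frac Vy\Big)^{n_1-y}.$$
Because $v\le Ly$, $\rho q^L\le1$ and $n_1\le2y$, this is at most $(KL^3V/y)^y$.

For $y\le3k/\sqrt L$, both this bound and the number of choices of $J$ are $\exp(O(k\ln L/\sqrt L))$. By (10), nearly complete overlaps contribute at most $\mathrm e^{-\Gamma k/9+o(k)}\le1$ in total. ∎

### 5.4. Existence with high probability

Let $\tilde\mu$ be the part of $\mu$ coming from good plans, and put
$$Z=\sum_H\tilde\mu(H)\,\frac{\mathbf 1\{H\subseteq G\}}{\mathbb P(H\subseteq G)}.$$
Then $\mathbb EZ\ge1/2$. By (8) and Lemma 10, $\mathbb EZ^2\le\exp(2k/L^{10})$. So the event $\mathcal B=\{Z>0\}$ has probability at least $\frac14\exp(-2k/L^{10})$.

Following Frieze [21], we finish by concentration. We use this consequence of Talagrand's inequality for uniform permutations [22, Theorem 5.1]. Suppose each permutation in $\mathcal B$ has $n$ positions such that every permutation in $\mathcal A$ differs from it in at least $t$ of them. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le\exp(-t^2/(16n))$.

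Generate the pairing by permuting the half-edges and pairing consecutive entries. Let $\mathcal A$ be the event that every set of $V$ vertices spans at most $E-k/L^2$ edges. Using the $2E$ positions that produce a copy of $H$, we obtain
$$\mathbb P(\mathcal A)\le4\exp\Big(\frac{2k}{L^{10}}-\frac k{32L^4(L+1)}\Big),$$
which tends to zero as $N\to\infty$.

With high probability, some set of $V$ vertices therefore has $x\ge k(1-L^{-2})$. For this set,
$$\ell\le L+o(1)=\Lambda(\rho,z_c\mathrm e^{1-\Gamma/2})+o(1).$$
This proves Theorem 2 with $C_*=z_c\mathrm e^{1-\Gamma/3}$.

## 6. Discussion

Near full magnetization, the constant $\mathrm ez_c$ marks how far local improvements of the BP solver can go, and the ground state lies strictly beyond it. Graph partitioning thus answers the question of [11] negatively in every degree $d\ge3$. The gap is only a fraction of order $1/\ln^2(1/\rho)$ of the cost, so it is compatible with the close agreement seen numerically in [1].

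Several questions remain open. Our $\Gamma$ is extremely small, and we have not shown that the constant for the optimum converges as $\rho\to0$. We do not know whether BP decimation itself attains $\mathrm ez_c$, or whether any polynomial time algorithm beats it. The proofs need $\rho$ to be small and say nothing about bisection.

## References

1. P. Šulc and L. Zdeborová. Belief propagation for graph partitioning. arXiv:0912.3563.
2. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
3. B. Kolesnik and N. Wormald. Lower bounds for the isoperimetric numbers of random regular graphs. arXiv:1311.6555.
4. M. Lampis. Local improvement gives better expanders. arXiv:1211.0524.
5. P. Manurangsi. On expansion of random regular graphs: improved lower bounds for small even degrees. arXiv:2604.00488.
6. E. Csóka, P. Mester and G. Pete. Quantitative indistinguishability and sparse and dense clusters in factor of IID percolations. arXiv:2512.07740.
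7. M. Frączyk. Infinitesimal containment and sparse factors of iid. arXiv:2512.09301.
8. A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45, 2017.
9. A. Jagannath and S. Sen. On the unbalanced cut problem and the generalized Sherrington–Kirkpatrick model. arXiv:1707.09042.
10. A. El Alaoui, A. Montanari and M. Sellke. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. arXiv:2111.06813.
11. H. Hatami, L. Lovász and B. Szegedy. Limits of locally–globally convergent graph sequences. *Geom. Funct. Anal.* 24, 2014.
12. D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.* 45, 2017.
13. M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. arXiv:1402.0485.
14. M. Rahman. Factor of iid percolation on trees. arXiv:1410.3745.
15. The independence ratio of random regular graphs and the limits of factors of iid. arXiv:2612.51040.
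16. B. Derrida and M. Retaux. The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156, 2014.
17. B. Hajek. Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory* 36, 1990.
18. V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.* 26, 2016.
19. T. Kálmán and L. Tóthmérész. Hypergraph polynomials and the Bernardi process. *Algebr. Comb.* 3, 2020.
20. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.
21. A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
22. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
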